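# Sharp Bounds on the Convergence Order of Primal Newton-Type Methods for Generic Cone Programming Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**—A second-order cone programming problem with $n$ variables and $m$ equations is considered near a nondegenerate, strictly complementary solution. One-step primal iterations that are analytic in the current point and rational in the cost vector are studied. Zhadan's primal Newton method is such an iteration, with a denominator of degree at most $n-m$. Let $d\ge1$ be the dimension of the manifold of active constraints. For almost all data satisfying an explicit inequality on the dimensions of the active cones, the least denominator degree that permits order $p$ is proven to be exactly $(p-1)d$. If also $n-m<2d$, then every iteration of order at least two and degree at most $n-m$ has R-order exactly two for almost all nearby costs and starting points. For almost all data, it is determined when one $n\times n$ linear system affine in the cost vector can give order three.

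**Keywords:** second-order cone, primal Newton method, order of convergence, lower bound, homogeneous cone.

## INTRODUCTION

In [1], V.G. Zhadan proposed a primal Newton method for linear problems with second-order cones, following his method for semidefinite programming [2]. The dual variable is expressed through the primal one, and each step solves a linear system whose coefficients are affine in the cost vector $c$. He proved local superlinear convergence under nondegeneracy and strict complementarity (see [3]). Since the equations are analytic, the rate is at least quadratic [4]. Quadratic convergence is also known for semismooth, sequential quadratic, and active-set methods [5–7]. These results leave open whether a better dual estimate, other weights, or another linear system could raise the order.

The classical order bounds count evaluations of an unknown function [8], so they do not apply when all the data are known. Closer to our question are the results of Paterson and Kung [9, 10], which bound the order of a scalar rational iteration for an algebraic number in terms of its degree in the iterates. The algebraic degree of the solution of a cone problem is also known [11], but it concerns exact formulas rather than convergence rates.

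In this paper, the dependence of the step on the current point may be any analytic one. The dependence on $c$ is rational, and only the degree $D$ of the denominator is restricted. We define a number $d_0\le d$ from the dimensions of the active cones; it equals $d$ under condition (5) below. For almost all data satisfying the assumptions of [1], we prove the following.

- Order $p$ requires $D\ge(p-1)d_0$ and is attained with $D=(p-1)d$ (Theorem 1).
- An iteration of order $p$ with $D<pd_0$ gains nothing over many steps: its R-order is exactly $p$ for almost all nearby costs and starting points (Theorem 2). Hence the method of [1] has the best possible order for its degree when $n-m<2d_0$.
- One $n\times n$ linear system affine in $c$ can give order three in exactly four cases, described by the dimensions alone (Theorem 3).

The degree is not a measure of running time, and the bounds do not cover methods that carry a dual iterate or other memory. The higher-order iterations built here use the active set and serve to show sharpness.

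The paper has four sections. Section 1 reduces the problem to a local form. Section 2 introduces the iterations and the singularities that limit their order. Section 3 relates order to degree, and Section 4 treats a single linear system. Unit vectors are denoted by $e_j$ and the vector of ones by $\bar e$. "Almost all" refers to Lebesgue measure.

## 1. REGULAR PROBLEMS AND THEIR LOCAL FORM

Consider the problem

$$\min\langle c,x\rangle,\quad \mathcal Ax=b,\quad x\in\mathcal K=\mathbb R^{n_1}_+\times K_2^{n_2}\times\dots\times K_2^{n_r}.\tag{1}$$

Here $\mathcal A$ is an $m\times n$ matrix of rank $m$, and $K_2^{n_i}=\{[x_i^0;\bar x_i]:x_i^0\ge\|\bar x_i\|\}$, where $n_i\ge3$ for $i\ge2$. The dual problem is to maximize $\langle b,u\rangle$ subject to $v=c-\mathcal A^\top u\in\mathcal K$.

**Definition 1.** The data $(\mathcal A,b,c_*)$ are *regular* if the two problems have solutions $x_*$ and $[u_*,v_*]$ that are nondegenerate in the sense of [1, 3] and satisfy $x_*+v_*\in\operatorname{int}\mathcal K$.

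These are the assumptions of Theorem 1 in [1]. Under strict complementarity, dual nondegeneracy is equivalent to the uniqueness of $x_*$ (see [3]).

Let $B$ be the set of indices $i\ge2$ for which $x_{*,i}$ is a nonzero boundary point of its cone. Set $k=|B|$ and $\nu_i=n_i-2$. Let $Z$ index the zero components of $x_{*,1}$ and all components of the zero blocks of $x_*$. Define

$$E=\{x:\mathcal Ax=b,\ x_Z=0\},\qquad d=n-m-|Z|-k.$$

For $i\in B$, put $\omega_i=\bar x_{*,i}/\|\bar x_{*,i}\|$ and

$$\alpha_i=x_i^0+\langle\omega_i,\bar x_i\rangle,\qquad z_i=x_i^0-\langle\omega_i,\bar x_i\rangle.$$

Let $y_i\in\mathbb R^{\nu_i}$ be the component of $\bar x_i$ orthogonal to $\omega_i$, written in an orthonormal basis. Near $x_*$, the $i$th cone is given by $z_i\ge\|y_i\|^2/\alpha_i$.

Nondegeneracy of $x_*$ means that the equations of $E$ together with the equations $z_i=0$ are linearly independent. Therefore, $\dim E=d+k$, and $z\in\mathbb R^k$ can be completed to affine coordinates $(t,z)\in\mathbb R^d\times\mathbb R^k$ on $E$ with origin $x_*$. On $E$, we write

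$$\alpha_i=\alpha_{*,i}\big(1+\langle l_i,t\rangle+\langle l_i',z\rangle\big),\qquad y_i=\sqrt{\alpha_{*,i}}\,(P_it+P_i'z).$$

We call $(P_i,P_i',l_i)_{i\in B}$ the *local data*. The matrix obtained by stacking the $\nu_i\times d$ matrices $P_i$ is denoted by $P$.

The equations $z_i=\|y_i\|^2/\alpha_i$ define in $E$ an analytic manifold $z=\varphi(t)$ of dimension $d$, where

$$\begin{gathered}\varphi(t)=Q(t)+C(t)+O(\|t\|^4),\qquad Q_i(t)=\|P_it\|^2,\\ C_i(t)=2\langle P_it,P_i'Q(t)\rangle-\langle l_i,t\rangle\|P_it\|^2.\end{gathered}\tag{2}$$

Let $\psi(t)\in\mathbb R^n$ be the point with coordinates $(t,\varphi(t))$.

For an arbitrary $c$, on $E$ we have $\langle c,x-x_*\rangle=\langle s,t\rangle+\langle\lambda,z\rangle$, where $(s,\lambda)$ is a surjective linear function of $c$. Define

$$\varphi_\lambda=\langle\lambda,\varphi\rangle,\quad C_\lambda=\langle\lambda,C\rangle,\quad H(\lambda)=2\sum_{i\in B}\lambda_iP_i^\top P_i,\quad \delta(\lambda)=\det H(\lambda).$$

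**Assertion 1.** *Let the data be regular. Then $c_*$ corresponds to $s=0$ and a vector $\lambda_*>0$, and $H(\lambda)$ is positive definite for all $\lambda>0$. For $c$ close to $c_*$, problem* (1) *has the unique solution $X(c)=\psi(t(c))$, where $t(c)$ is the small analytic root of*

$$f(t,c):=s+\nabla\varphi_\lambda(t)=0.\tag{3}$$

**Proof.** On $E$, we have $\langle c_*,x-x_*\rangle=\langle v_*,x\rangle=\sum_{i\in B}v^0_{*,i}z_i$, and $v^0_{*,i}>0$. If $Pt=0$ for a small $t\ne0$, then $(t,0)$ is a second solution. Hence $P$ has rank $d$, which gives the positive definiteness.

The implicit function theorem now gives $t(c)$. The point $\psi(t(c))$ is stationary on the manifold. Its Lagrange multipliers are continuous in $c$, because the gradients of the active constraints are independent. They therefore define a feasible, strictly complementary dual vector. Thus this point is optimal, and every nearby optimal point lies on the manifold and satisfies (3). Since the solution set is convex, the solution is unique. This proves the assertion.

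If $d=0$, then $X(c)$ is locally constant. Henceforth, $d\ge1$. Put

$$d_i=\max\Big\{0,\ d-\sum_{j\in B\setminus\{i\}}\nu_j\Big\}\quad(i\in B),\qquad d_0=d-\sum_{i\in B}d_i.\tag{4}$$

Then $d_0=d$ if and only if

$$d\le\sum_{j\in B\setminus\{i\}}(n_j-2)\quad\text{for all } i\in B.\tag{5}$$

The next assertion allows us to treat the local data as free parameters.

**Assertion 2.** *For each choice of $B$ and $d$, let a closed set $\mathcal N$ of local data of measure zero be given. Then, for almost all regular $(\mathcal A,b,c_*)$, the coordinates can be chosen so that the local data lie outside $\mathcal N$.*

**Proof.** Fix $B$ and $Z$. The corresponding strictly complementary pairs $(x,v)$ form a manifold of dimension $n$. Cover it by countably many charts on which the bases defining $y_i$ are smooth. The map

$$(x,v,u,\mathcal A)\mapsto(\mathcal A,\ \mathcal Ax,\ v+\mathcal A^\top u)$$

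acts between manifolds of equal dimension, so it takes null sets to null sets. By Fubini's theorem, it suffices to fix $(x,v,u)$ and show that the exceptional $\mathcal A$ form a null set.

A subspace $E-x$ with coordinates $(t,z)$ is described by the matrix expressing the remaining components outside $Z$ through $(t,z)$. These matrices fill an open set, and the local data are, up to constant factors, some of their entries. The map from the matrix to the subspace is a submersion. Hence the subspaces all of whose matrices have local data in $\mathcal N$ form a null set in the Grassmannian. The map $\mathcal A\mapsto E-x$ is also a submersion, so the preimage of this set is null. This proves the assertion.

## 2. PRIMAL PROCESSES AND FOLDS

Fix regular data. From now on, only the cost vector varies.

**Definition 2.** A *primal process of degree $D$* is an iteration

$$x_{j+1}=\Phi(x_j,c),\qquad \Phi(x,c)=R(x,c)/\Delta(x,c).$$

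Here the vector $R$ and the scalar $\Delta$ are polynomials in $c$ with coefficients analytic in $x$ near $x_*$, the degree of $\Delta$ in $c$ is $D$, and $\Delta(x_*,c_*)\ne0$. For an integer $p\ge2$, the process *has order $p$* if, near $(x_*,c_*)$,

$$\|\Phi(x,c)-X(c)\|\le\mathrm{const}\,\|x-X(c)\|^p.\tag{6}$$

Thus "order $p$" does not exclude a higher order. The degree of $R$ and the dependence on $\mathcal A$ and $b$ are unrestricted. Inequality (6) says that the Taylor coefficients of degree less than $p$ of

$$\Psi_c(h)=\Phi(X(c)+h,c)-X(c)$$

vanish. They are analytic in $c$. Hence, if (6) fails, it fails for almost every individual $c$ near $c_*$.

A process is of *Newton type* if

$$\Phi(x,c)=x-\Lambda^{-1}(x,c)F(x,c),\tag{7}$$

where the $n\times n$ matrix $\Lambda$ and the vector $F$ are analytic in $x$ and affine in $c$, and $\Lambda(x_*,c_*)$ is nonsingular.

The method of [1] has this form. Let $W(x)$ be the matrix of Jordan multiplication by $x$, let $\tau>0$, and set $\Gamma=\mathcal AW(x)\mathcal A^\top$ and $\mathcal P=W(x)\mathcal A^\top\Gamma^{-1}\mathcal A$. The method is given by

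$$\begin{gathered}v=c-\mathcal A^\top\Gamma^{-1}\big[\mathcal AW(x)c+\tau(b-\mathcal Ax)\big],\\ F=W(x)v,\qquad \Lambda=F_x=(I_n-\mathcal P)W(v)+\tau\mathcal P.\end{gathered}\tag{8}$$

By [1], $F(X(c),c)=0$, and $\Gamma$ and $\Lambda$ are nonsingular at $(x_*,c_*)$. So the method has order two. Since $\mathcal A\Lambda=\tau\mathcal A$ does not depend on $c$, the degree of $\Delta=\det\Lambda$ is at most $n-m$. The same bound holds for any process (7) whose linear system includes the equations $\mathcal Ax_{j+1}=b$.

The order of a process turns out to be limited by points at which two roots of (3) merge. Such points lie outside the region $\lambda>0$, but a rational formula must account for them.

**Definition 3.** A vector $\lambda^0\in\mathbb R^k$ is a *fold* if the null-space of $H(\lambda^0)$ is spanned by one unit vector $w$, and $C_{\lambda^0}(w)\ne0$. The largest number of folds on a line parallel to $\bar e$ is denoted by $\rho$.

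Since $H(\bar e)$ is positive definite, all $d$ roots of $\delta$ on such a line are real, and their multiplicities equal the coranks of $H$. Hence $\rho\le d$. Folds are simple roots, so they persist under small changes of the line and of the local data.

**Example 1.** Take two cones of dimension $d+2$ and let the equations in (1) be

$$\alpha_2=1+t_1+\dots+t_d,\quad y_2=t,\quad \alpha_3=1,\quad y_3=[t_1;2t_2;\dots;dt_d].$$

The problem of minimizing $z_2+z_3$ is regular, and $n-m=d+2$. The matrix $H(\lambda)$ is diagonal with entries $2(\lambda_2+j^2\lambda_3)$. On the line $\lambda=[\theta;\theta-1]$, it is singular at $\theta=j^2/(1+j^2)$, where $w=e_j$ and $C_\lambda(w)=-\theta$. Thus $\rho=d$.

**Assertion 3.** *For almost all regular data, the coordinates can be chosen so that $\rho\ge d_0$.*

**Proof.** The condition $\rho\ge d_0$ is open. By Assertion 2, it suffices to verify it for almost all local data.

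Assume that all minors of order $d$ of $P$ are nonzero. By the Cauchy–Binet formula,

$$\delta=\delta_0\prod_{i\in B}\lambda_i^{d_i},$$

where $\delta_0$ is a form of degree $d_0$ divisible by no $\lambda_i$. The sets $\{\delta_0=\lambda_i=0\}$ therefore have codimension at least two.

If all $\lambda_i\ne0$, the derivative of $H(\lambda)$ with respect to $P$ maps onto the symmetric matrices, because $P$ has rank $d$. Symmetric matrices of corank at least two form finitely many manifolds of codimension at least three. By the parametric transversality theorem, for almost all $P$, the vectors $\lambda$ with nonzero components and $\operatorname{corank}H(\lambda)\ge2$ form a set of codimension at least three.

Almost every line parallel to $\bar e$ avoids all these sets. On such a line, $\delta_0$ has $d_0$ distinct real roots. At each of them, all $\lambda_i\ne0$ and the null-space of $H(\lambda)$ is spanned by one vector $w$. Since $Pw\ne0$, formula (2) shows that $C_\lambda(w)$ is a nonconstant affine function of $(l_i)_{i\in B}$. So all $d_0$ roots are folds for almost all $(l_i)_{i\in B}$. This proves the assertion.

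Consider a process of order $p$. Restrict $c$ to an affine subspace through $c_*$ on which $(s,\lambda)$ are coordinates, and put

$$S(x,c)=R(x,c)-\Delta(x,c)X(c).$$

For $s=0$, we have $X(c)=x_*$ and can write

$$\Delta(x_*,c)=\Delta_0(\lambda),\qquad S(x_*+h,c)=N_\lambda(h)+O(\|h\|^{p+1}).\tag{9}$$

The map $N_\lambda:\mathbb R^n\to\mathbb R^n$ is homogeneous of degree $p$. Both $\Delta_0$ and $N_\lambda$ are polynomial in $\lambda$, so they are defined for all $\lambda$.

**Assertion 4.** *Let $\lambda^0$ be a fold with null vector $w$, and let $\hat w=\psi'(0)w$. Suppose that $\Delta_0(\lambda^0+\varepsilon\bar e)$ vanishes to a finite order $\mu\ge0$ at $\varepsilon=0$. Then $\mu\ge p-1$. If $\mu=p-1$, then $N_{\lambda^0}(\hat w)=\kappa\hat w$ with $\kappa\ne0$.*

**Proof.** Put $s=-\sigma w$. Whenever $\delta(\lambda)\ne0$, Eq. (3) has an analytic branch

$$t=\sigma H^{-1}(\lambda)w+O(\sigma^2).$$

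Its Taylor coefficients in $\sigma$ are polynomials in $\lambda$ divided by powers of $\delta$. We use this branch to define $X$ and $S$ for all such $\lambda$. For $\lambda$ near $\lambda_*$, relations (6) and (9) give

$$S(x_*,c)=\sigma^pN_\lambda\big(-\psi'(0)H^{-1}(\lambda)w\big)+O(\sigma^{p+1}).\tag{10}$$

This amounts to finitely many identities between rational functions of $\lambda$. Hence (10) holds whenever $\delta(\lambda)\ne0$.

Now substitute

$$\lambda=\lambda^0+\varepsilon\bar e,\qquad \sigma=\varepsilon^2\eta,\qquad t=\varepsilon\zeta w+\varepsilon^2\xi,\quad \xi\perp w.$$

After division by $\varepsilon^2$, Eq. (3) becomes the analytic equation

$$H(\lambda^0)\xi+\zeta H(\bar e)w+\zeta^2\nabla C_{\lambda^0}(w)+O(\varepsilon)=\eta w.$$

Its left-hand side vanishes at $\zeta=0$, $\xi=0$ for every $\varepsilon$. Set $a=\langle w,H(\bar e)w\rangle>0$ and $\gamma=3C_{\lambda^0}(w)\ne0$. Since $a\ne0$, the Jacobian in $(\zeta,\xi)$ is nonsingular at the origin. We obtain a solution analytic in $(\varepsilon,\eta)$, which coincides with the above branch for small $\varepsilon\ne0$. Taking the inner product with $w$ at $\varepsilon=0$, we find

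$$X=x_*+\varepsilon\zeta_0\hat w+O(\varepsilon^2),\qquad a\zeta_0+\gamma\zeta_0^2=\eta,\tag{11}$$

where $\zeta_0=\zeta(0,\eta)$. Differentiating $t$ in $\eta$ at $\eta=0$ also gives $\varepsilon H^{-1}(\lambda)w\to w/a$ as $\varepsilon\to0$.

The substitution turns a monomial $\varepsilon^i\sigma^j$ into $\varepsilon^{i+2j}\eta^j$. Consequently,

$$\Delta(x_*,c)=\varepsilon^q\hat\Delta(\eta)+O(\varepsilon^{q+1}),\qquad q\le\mu,$$

where $\hat\Delta$ is a nonzero polynomial of degree at most $q/2$. Likewise, the coefficient $\hat R(\eta)$ of $\varepsilon^{q+1}$ in $R(x_*,c)-\Delta(x_*,c)x_*$ is a polynomial of degree at most $(q+1)/2$. The coefficient of $\varepsilon^{q+1}$ in $S(x_*,c)$ is

$$\hat S=\hat R(\eta)-\hat\Delta(\eta)\zeta_0\hat w.$$

By (11), $\hat S$ is a polynomial in $\zeta_0$ of degree at most $q+1$. It is nonzero: in a component where $\hat w$ is nonzero, the second term has odd degree, while the first is zero or has even degree. (This is the classical degree count for Padé approximants of a square root.) By (10), $\hat S=O(\zeta_0^p)$. Therefore, $p\le q+1\le\mu+1$.

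Let $\mu=p-1$. Then $q=p-1$ and $\hat S=\zeta_0^pg$ for some vector $g\ne0$. The component of $\hat R$ orthogonal to $\hat w$ is $O(\eta^p)$ and has degree at most $p/2$, so it is zero. Thus $g$ is parallel to $\hat w$. Comparing the coefficients of $\varepsilon^p\eta^p$ in (10), we get $a^{-p}g=N_{\lambda^0}(-\hat w/a)$. This proves the assertion.

## 3. ORDER AND DEGREE OF AN ITERATIVE PROCESS

We begin with the processes that show sharpness. They are a multidimensional analogue of König's iterations (see [12]). For $d=1$ and $p=2,3$, they update $t$ by the formulas of Newton and Halley. The functional $T$ below is a truncation of the Lagrange–Good series [13].

For $x$ near $x_*$, let $t^0$ be the $t$-coordinate of the orthogonal projection of $x$ onto $E$, and let $f^0=f(t^0,c)$. Both $f^0$ and $t^0-t(c)$ are $O(\|x-X(c)\|)$.

**Assertion 5.** *For all regular data and every $p\ge2$, there is a process of order $p$ and degree $(p-1)d$.*

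**Proof.** For small $h\in\mathbb R^d$, define

$$M(h)=\int_0^1\nabla^2\varphi_\lambda(t^0+\theta h)\,d\theta,\qquad g(h)=-M^{-1}(h)f^0.$$

Then $f(t^0+h,c)=M(h)(h-g(h))$. Let $[h^\beta]$ denote the Taylor coefficient with multi-index $\beta$, and put

$$T[\chi]=\sum_{|\beta|<p}[h^\beta]\big(\chi(h)g(h)^\beta\big),$$

$$R=T\big[(\det M)^{p-1}\psi(t^0+h)\big],\qquad \Delta=T\big[(\det M)^{p-1}\big].$$

Both $\det M$ and $(\det M)g$ are forms of degree $d$ in $c$. Hence $R$ and $\Delta$ are forms of degree $(p-1)d$. At $(x_*,c_*)$, we have $g=0$ and $\Delta=\delta(\lambda_*)^{p-1}\ne0$.

For every analytic $\chi$, the following sum telescopes:

$$T[(h_i-g_i)\chi]=\sum_{|\beta|<p-1}[h^\beta](\chi g^\beta g_i)-\sum_{|\beta|<p}[h^\beta](\chi g^\beta g_i)=O(\|f^0\|^p).$$

Since $(f,c)$ can serve as local coordinates in place of $(t,c)$, we can write $\psi(t)-X(c)=K(t,c)f(t,c)$ with an analytic matrix $K$. Therefore,

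$$R-\Delta X(c)=T\big[(\det M)^{p-1}KM\,(h-g)\big]=O(\|f^0\|^p),$$

which gives (6). This proves the assertion.

**Theorem 1.** *Let the data be regular and $d\ge1$. Every primal process of order $p\ge2$ has degree $D\ge(p-1)\rho$. For almost all such data, the least degree $D_p$ of a process of order $p$ satisfies*

$$(p-1)d_0\le D_p\le(p-1)d.$$

*In particular, $D_p=(p-1)d$ for almost all regular data satisfying* (5).

**Proof.** The polynomial $\Delta_0$ has degree at most $D$, and $\Delta_0(\lambda_*)\ne0$. Take a line parallel to $\bar e$ with $\rho$ folds. After a small translation, it still has $\rho$ folds, and $\Delta_0$ does not vanish identically on it. By Assertion 4, each fold is a root of multiplicity at least $p-1$. Hence $D\ge(p-1)\rho$. The remaining claims follow from Assertions 3 and 5. This proves the theorem.

A bound on one step does not by itself bound the asymptotic rate, since the leading errors of successive steps might cancel. The eigenvector in Assertion 4 rules this out.

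We use the Green function of a superattracting fixed point (see [14]) and three standard facts (see [15]).

- The logarithm of the norm of a holomorphic map is plurisubharmonic or identically $-\infty$.
- The same holds for a decreasing limit of such functions on a connected domain.
- A plurisubharmonic function that is not identically $-\infty$ is finite on a dense set and at almost all real points of its domain.

The last claim follows, one coordinate at a time, from the fact that planar polar sets have zero length.

**Theorem 2.** *Let the data be regular, and let a primal process have order $p\ge2$ and degree $D<p\rho$. Then, for almost all $(x_0,c)$ near $(x_*,c_*)$, the limit*

$$\lim_{j\to\infty}\|x_j-X(c)\|^{1/p^j}$$

*exists and lies in $(0,1)$. Thus the R-order is exactly $p$.*

**Proof.** Extend $\Psi_c(h)$ holomorphically to the product of a complex ball $\|h\|<r_0$ and a complex ball about $c_*$. We may assume that $L\|\Psi_c(h)\|\le(L\|h\|)^p$ there, with a constant $L$ such that $Lr_0<1$. Let the superscript $j$ denote the $j$th iterate. The functions

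$$G_j(h,c)=p^{-j}\ln\big(L\|\Psi_c^j(h)\|\big)$$

are negative and decrease to a function $G$. The required limit is $\exp G(x_0-X(c),c)$. By the facts above, it suffices to show that $G\not\equiv-\infty$.

Since $D<p\rho$, the line used in Theorem 1 contains a fold $\lambda^0$ with $\mu=p-1$. By Assertion 4,

$$N_{\lambda^0}^j(\hat w)=\kappa^{(p^j-1)/(p-1)}\hat w,\qquad\kappa\ne0.$$

On a complex ball containing $\lambda^0$ and $\lambda_*$, choose $L_1$ such that $L_1\|N_\lambda(h)\|\le(L_1\|h\|)^p$. The functions $p^{-j}\ln(L_1\|N^j_\lambda(\hat w)\|)$ of $\lambda$ decrease, and their limit is finite at $\lambda^0$. Hence it is finite at complex points $\lambda$ arbitrarily close to $\lambda_*$.

Fix such a point, and let $c$ have the coordinates $(0,\lambda)$. By (9),

$$\Psi_c^j(\zeta\hat w)=\zeta^{p^j}\Big(\Delta_0(\lambda)^{-(p^j-1)/(p-1)}N^j_\lambda(\hat w)+O(\zeta)\Big).$$

Apply the submean inequality to the logarithm of the norm of the holomorphic factor in parentheses. It shows that the means of $G_j(\zeta\hat w,c)$ over a fixed small circle $|\zeta|=r_1$ are bounded below uniformly in $j$. By monotone convergence, the mean of $G$ is finite. This proves the theorem.

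**Corollary.** *For almost all regular data with $n-m<2d_0$, no process of degree at most $n-m$ has order three. Every such process of order two, including the primal Newton method* (7), (8), *has R-order exactly two for almost all nearby $(x_0,c)$.*

The same conclusions hold in Example 1 for every $d\ge3$. Under (5), the threshold is exact: if $n-m\ge2d$, Assertion 5 gives a process of order three and degree at most $n-m$.

**Example 2.** The number $d_0$ in the lower bound cannot be replaced by $d$. Take one cone and the equation $x^0=1$, so that $d=n-2$ and $d_0=0$. With $\omega=\bar x_j/\|\bar x_j\|$, Heron's step for $\|\bar c\|$ gives

$$x^0_{j+1}=1,\qquad \bar x_{j+1}=\frac{2\langle\bar c,\omega\rangle\,\bar c}{\langle\bar c,\omega\rangle^2+\|\bar c\|^2}.$$

If $\theta$ is the angle between $\omega$ and $-\bar c$, the error equals $(1-\cos\theta)^2/(1+\cos^2\theta)$. This process has degree two and order four in every dimension.

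## 4. PROCESSES WITH ONE LINEAR SYSTEM

For processes (7), we now determine when order three is possible, without assuming (5) or $n-m<2d_0$. This section concerns the one-step order (6) only. The answer depends on the space

$$\mathcal Q=\{H(\lambda):\lambda\in\mathbb R^k\}=\operatorname{span}\{P_i^\top P_i:i\in B\}.$$

**Definition 4** (cf. [16]). A space $\mathcal Q$ of symmetric matrices containing a positive definite matrix is *homogeneous* if the congruences $G\mapsto M^\top GM$ preserving $\mathcal Q$ act transitively on its positive definite elements.

Fix a positive definite $G\in\mathcal Q$. Homogeneity is equivalent to the following condition: for each $G'\in\mathcal Q$, there is a matrix $Y$ such that

$$Y^\top G+GY=G',\qquad Y^\top V+VY\in\mathcal Q\quad\text{for all }V\in\mathcal Q.\tag{12}$$

Indeed, this condition says that the orbit of $G$ is open in $\mathcal Q$. The orbit is always closed in the convex set of positive definite elements, because boundedness of $M^\top GM$ implies boundedness of $M$. The same compactness argument shows that a limit of homogeneous spaces of fixed dimension is homogeneous if it contains a positive definite matrix.

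**Assertion 6.** *If the data are regular and a Newton-type process has order three, then $\mathcal Q$ is homogeneous.*

**Proof.** Restrict $c$ as in Section 2 and use $(t,\lambda)$ as independent variables, so that $s=-\nabla\varphi_\lambda(t)$ and $z=\varphi(t)$. At $x=x_*$, inequality (6) gives

$$\Lambda(x_*,c)(X(c)-x_*)+F(x_*,c)=O(\|t\|^3).$$

Take any $\lambda'\in\mathbb R^k$. Since $\Lambda(x_*,c_*)$ is nonsingular, some constant combination of its rows acts on $E-x_*$ as $\langle\lambda',z\rangle$. The same combination of the above equations has the form

$$\gamma_0(\lambda)+\langle\gamma_1(\lambda),t\rangle+\langle\gamma_2(\lambda),z\rangle+\langle s,a+Yt+Y'z\rangle=O(\|t\|^3).$$

Here $a$, $Y$, and $Y'$ are constant, the functions $\gamma_i$ are affine, $\gamma_1(\lambda_*)=0$, and $\gamma_2(\lambda_*)=\lambda'$.

The terms linear in $t$ give $\gamma_1(\lambda)=H(\lambda)a$, whence $a=0$. The quadratic terms then give

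$$Y^\top H(\lambda)+H(\lambda)Y=H(\gamma_2(\lambda)).$$

This is (12) with $G=H(\lambda_*)$ and $G'=H(\lambda')$, which proves the assertion.

Recall that $\sum_{i\in B}\nu_i\ge d$, since $P$ has rank $d$. We single out four cases:

(a) $k=1$;

(b) $\sum_{i\in B}(n_i-2)=d$;

(c) $k\ge d(d+1)/2$;

(d) $k=2$, and either $d=2$ or $n_i=3$ for some $i\in B$.

**Assertion 7.** *If none of* (a)–(d) *holds, then $\mathcal Q$ is not homogeneous for any $P$ outside a proper algebraic set.*

**Proof.** We have $d\ge3$, $2\le k<d(d+1)/2$, and $\sum\nu_i\ge d+1$. If $k=2$, both $\nu_i$ are at least two. We first construct one nonhomogeneous example.

Take the $d+1$ linearly independent matrices $\omega\omega^\top$, where $\omega$ runs through

$$e_1\pm e_3,\qquad e_2\pm e_3,\qquad e_4,\dots,e_d.$$

They lie in the hyperplane $\Pi=\{V:V_{11}+V_{22}=V_{33}\}$. This hyperplane is spanned by its elements of the form $\omega\omega^\top$, since a quadratic form vanishing on the zeros of $\omega_1^2+\omega_2^2-\omega_3^2$ is a multiple of it.

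If $k>d+1$, add such elements of $\Pi$ to obtain $k$ independent matrices $G_i$ of rank one.

If $k\le d+1$, divide the matrices into $k$ nonempty groups of sizes at most $\nu_i$, so that no group meets both the first and the second pair. For $k=2$, this is done by choosing both sizes at least two. For $k\ge3$, place the first pair in a group of size at least two, if there is one, and the second pair elsewhere. Let $G_i$ be the sum of the $i$th group.

In either case, the $G_i$ are independent and have the form $P_i^\top P_i$. Their span lies in $\Pi$. It contains $G=\operatorname{Diag}(2,2,4,1,\dots,1)$ and a diagonal matrix $G'$ whose first three entries are $2,0,2$. If $Y^\top G+GY=G'$, then the first three diagonal entries of $Y^\top G'+G'Y$ are $2,0,1$. This matrix is not in $\Pi$, so (12) fails. Since homogeneity passes to limits, it fails on an open set of matrices $P$.

Now let $G_i=P_i^\top P_i$ be any independent matrices with positive definite sum $G$. Condition (12) says that the $k$ functionals $\sum_i m_{ij}$, $j\in B$, are independent on the kernel of the linear map

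$$\big(Y,(m_{ij})\big)\mapsto\Big(Y^\top G_i+G_iY-\sum_jm_{ij}G_j\Big)_{i\in B}.$$

This is a relation between the ranks of two matrices polynomial in $P$. Both ranks are constant outside a proper algebraic set. The relation fails on an open set, so it fails everywhere outside that algebraic set. This proves the assertion.

**Theorem 3.** *For almost all regular data with $d\ge1$, a Newton-type process* (7) *of order three exists if and only if at least one of* (a)–(d) *holds.*

**Proof.** Necessity follows from Assertions 2, 6, and 7. For sufficiency, Assertion 2 allows us to take $P$ outside a proper algebraic set.

Let $\mathcal Q(t)=\operatorname{span}\{\nabla^2\varphi_i(t)\}$ and $\Theta_i=z_i-\|y_i\|^2/\alpha_i$. The second differential of $\|y\|^2/\alpha$ is $(2/\alpha)\|dy-y\,d\alpha/\alpha\|^2$. Differentiating $\Theta_i(t,\varphi(t))=0$ twice, we obtain

$$\sum_j\frac{\partial\Theta_i}{\partial z_j}\nabla^2\varphi_j(t)=2P_i(t)^\top P_i(t),$$

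where the $P_i(t)$ are analytic and $P_i(0)=P_i$. At the origin, $\partial\Theta/\partial z=I_k$. So $\mathcal Q(t)$ is spanned by the matrices $P_i(t)^\top P_i(t)$.

In each of the four cases,

$$\mathcal Q(t)=M(t)^\top\mathcal Q_0M(t),\tag{13}$$

where $M(t)$ is analytic and nonsingular. The fixed space $\mathcal Q_0$ consists either of all symmetric matrices or of all block-diagonal matrices with scalar blocks of given sizes. In case (a), take $M=(P(t)^\top P(t))^{1/2}$. In case (b), take $M=P(t)$. In case (c), the generators span all symmetric matrices, and $M=I_d$. In case (d), we may assume $d\ge2$. Make the sum of the two generators equal to $I_d$ by a congruence. Each of them then has exactly two distinct eigenvalues, of constant multiplicities, and an analytic orthogonal diagonalization gives (13).

We seek the next iterate in $E$, with coordinates $(t,z)$. With $t^0$ and $f^0$ as in Section 3, put

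$$h=t-t^0,\qquad \hat z=z-\varphi(t^0)-\varphi'(t^0)h,\qquad H=\nabla^2\varphi_\lambda(t^0).$$

By (13), the map $\lambda'\mapsto\nabla^2\varphi_{\lambda'}(t^0)$ has constant rank. Choose a right inverse $J:\mathcal Q(t^0)\to\mathbb R^k$ and a basis of the kernel, both analytic in $t^0$.

For any $\lambda'$, vector $a$, and matrix $Y$, the exact solution $X(c)$ satisfies

$$\langle\lambda',\hat z\rangle=\tfrac12\langle\nabla^2\varphi_{\lambda'}(t^0)h,h\rangle+O(\|h\|^3),$$

$$0=\langle f(t,c),a+Yh\rangle=\langle f^0,a+Yh\rangle+\langle Ha,h\rangle+\tfrac12\langle Vh,h\rangle+O(\|h\|^3).$$

Here $V=\partial_aH+HY+Y^\top H$, and $\partial_a$ is the derivative in $t^0$ along $a$. Therefore, if $V\in\mathcal Q(t^0)$ for all $\lambda$, then $X(c)$ satisfies the linear equation

$$\langle f^0,a+Yh\rangle+\langle Ha,h\rangle+\langle JV,\hat z\rangle=0\tag{14}$$

with a cubic residual. Its coefficients are linear in $c$ whenever $a$ and $Y$ do not depend on $c$.

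Write $H=M^\top UM$ with $U\in\mathcal Q_0$, and form a system from four groups of equations.

1. Take the $n-d-k$ equations of $E$.
2. Take $\langle\lambda',\hat z\rangle=0$ for $\lambda'$ in the basis of the kernel.
3. Take (14) with $a=0$ and $Y=M^{-1}U'M$, for $U'$ in a basis of $\mathcal Q_0$. Here $V=M^\top(UU'+U'U)M\in\mathcal Q(t^0)$.
4. Take (14) with $a=e_j$ and $Y=-M^{-1}\partial_aM$, for $1\le j\le d$. Here $V=M^\top(\partial_aU)M\in\mathcal Q(t^0)$.

These are $n$ equations, affine in $c$ and analytic in $x$. At $(x_*,c_*)$, we have $f^0=0$ and $U$ is positive definite, so $U'\mapsto UU'+U'U$ is a bijection of $\mathcal Q_0$. The second and third groups then force $\hat z=0$, and the fourth forces $h=0$. Hence the system is nonsingular and defines a process (7). The point $X(c)$ satisfies it with residual $O(\|x-X(c)\|^3)$, so the process has order three. This proves the theorem.
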